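\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\bS{\mathbf{\Sigma}}
\def\bX{\mathbf{X}}
\def\bB{\mathbf{B}}
\def\tr{\mathrm{tr}}
\def\cov{\mathrm{cov}}
\def\var{\mathrm{var}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}

\begin{document}
\title{Pivotal variable detection in ultra-high dimension: the exact boundary and a trimmed block-based approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable is pivotal when its row of the covariance matrix has a large mean square. For sub-Gaussian marginals and $\log p=o(n^{1/5})$, Zhao, Zhao and Zhu (2014) recovered the pivotal variables when this mean square is at least of order $\{(\log p)^5/n\}^{1/4}$. We determine the minimax boundary of their problem for $\log p=o(n)$, with arbitrary dependence among the variables. Under their tail condition, it is an explicit constant times $\{\log p\,\log(n/\log p)/n\}^2$, and it is lower when the pivotal variables are few. The order of the boundary is found for every marginal tail envelope with finite variance. Its exact constant is found for slowly varying envelopes and for Gaussian data. One family of polynomial-time statistics attains all these boundaries. A ridge ratio rule attains the optimal order without knowing the signal level, the tails or the number of pivotal variables. The results are applied to the sparse factor model.
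\end{abstract}

\noindent{\bf Keywords:} Exact recovery, factor model, heavy tails, minimax boundary, pivotal variable detection, ultra-high dimension.

\section{Introduction}

Let $\bX_k=(X_{k1},\cdots,X_{kp})^T$, $k=1,\cdots,n$, be i.i.d.\ with covariance matrix $\bS=(\sigma_{ij})$. The motivating example is the factor model
\begin{equation}\label{factor}
\bX_k=\bB\mathbf f_k+\mathbf u_k,\qquad \bS=\bB\bB^T+\bS_u,
\end{equation}
with a $p\times K$ loading matrix $\bB$ and a sparse $\bS_u=\cov(\mathbf u_k)$. If the factors act on a subset $J$ of the variables, then $\bS$ has heavy rows in $J$ and light rows elsewhere. Zhao, Zhao and Zhu (2014), henceforth ZZZ, named the variables in $J$ \emph{pivotal}. They proposed to find $J$ first, and then to run the methods of Luo (2011) or Fan, Liao and Mincheva (2013) on the selected variables.

Their pivotal variable detection (PVD) applies to a general $\bS$. Put
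$$r_i=p^{-1}\sum_{j=1}^p\sigma_{ij}^2,\qquad i=1,\cdots,p,$$
and suppose that $c_p\le r_i\le\kappa c_p$ on $J$ and $r_i\le\delta_p$ off $J$. The main theorem of ZZZ (their Theorem~3) recovers $J$ when the marginals are sub-Gaussian, $\log p=o(n^{1/5})$, $\delta_p$ is small, and $c_p$ is at least of order $\{(\log p)^5/n\}^{1/4}$. It leaves open how small $c_p$ can be.

We answer this question. Let $s$ be an upper bound on $|J|$, and let $v_p$ be the largest possible average of the $r_i$. The boundary between possible and impossible recovery is
\begin{equation}\label{boundary}
\sqrt{c_p}-\sqrt{\delta_p}=\tau_n\,v_p^{1/4}\,\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt n}.
\end{equation}
Here $\tau_n^2$ is the mean square of a centred marginal over its most extreme event of probability $(\log p)/n$. For jointly Gaussian data it is the variance instead. Under the side conditions of Theorem~\ref{main}, formula (\ref{boundary}) has the right order for every tail with finite variance. It has the right constant for Gaussian data and for bounded, sub-Gaussian, sub-exponential or log-normal tails. When $|J|$ is unrestricted, the power $n^{-1/4}$ of ZZZ becomes $n^{-2}$.

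Several related problems have been studied. Fan, Rigollet and Wang (2015) studied minimax estimation of functionals such as $\max_ir_i$, for Gaussian data and a matrix whose rows are all sparse. Hero and Rajaratnam (2012) screened hubs by counting large sample correlations or partial correlations. Brownlees and Mesters (2021) and S\'anchez G\'omez et al.\ (2025) gave consistent methods for finding heavy columns of $\bS^{-1}$. Blanchard and Fermanian (2021) found separation rates for the norm of a mean, for Gaussian or norm-bounded vectors with unknown covariance. The factor $\sqrt{2\log p}+\sqrt{2\log s}$ is familiar from the Gaussian sequence model; see Butucea et al.\ (2018). To our knowledge, neither the order nor the constant of the boundary was known for the problem of ZZZ.

Our statistic combines known devices: deletion of diagonal terms (Bai and Saranadasa, 1996; Chen and Qin, 2010), blocking (Joly and Lugosi, 2016) and trimming (Lugosi and Mendelson, 2021). The difficulty is that marginal conditions give no dimension-free control of the standardized projections of $\bX_k$ beyond two moments. We show that after a few blocks are removed, only a bounded number of eigendirections of $\bS$ contribute to the error. In those directions, one empirical second moment controls all $p$ rows at once, and an inequality of Delyon (2009) gives the Gaussian constant. The lower bound places a common factor on a rare event, in the spirit of lower bounds for heavy-tailed means (Devroye et al., 2016).

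Section~2 defines the statistic and states the main results. Section~3 treats the factor model, and Section~4 compares the results with those of ZZZ. All proofs are in the Appendix.

We use the following notation. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We write $A\preceq A'$ if $A'-A$ is positive semidefinite, $x_+=\max(x,0)$, and $h(x)=-x\log x-(1-x)\log(1-x)$. Set
$$\epsilon_n=(\log p)/n,\qquad \bar r=p^{-1}\sum_{i=1}^p r_i=\|\bS\|_F^2/p^2.$$
All limits are taken with $p\to\infty$ and $\epsilon_n\to0$.

\section{Pivotal variable detection under marginal tail conditions}

\subsection{Estimation of the row mean squares}

For a real variable $\zeta$ with finite variance, define
$$Q_\zeta(u)=\inf\{t\ge0:P(|\zeta-E\zeta|>t)\le u\},\qquad
\tau_\zeta^2(\epsilon)=\frac1\epsilon\int_0^\epsilon Q_\zeta^2(u)\,du,\quad 0<\epsilon\le1.$$
The function $\tau_\zeta$ is nonincreasing, $\epsilon\tau^2_\zeta(\epsilon)$ is nondecreasing, and $\tau_\zeta^2(1)=\var(\zeta)$. Since $|\zeta-E\zeta|$ is distributed as $Q_\zeta$ at a uniform variable,
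\begin{equation}\label{tau}
P\{|\zeta-E\zeta|>\tau_\zeta(\epsilon)\}\le\epsilon,\qquad
E\{(\zeta-E\zeta)^21_A\}\le\epsilon\tau_\zeta^2(\epsilon)\ \mbox{ if }P(A)\le\epsilon.
\end{equation}

Fix $\kappa>1$ and $0<\theta<1$. The numbers $c_p$, $\delta_p$ and $s$ may vary with $n$, subject to $0<\delta_p\le\theta c_p$ and $1\le s\le p-1$. We use the conditions below, where (B2$'$) is an alternative to (B2).

\begin{description}
\item[(B1)] There is a set $J$ with $1\le|J|\le s$ such that $c_p\le r_i\le\kappa c_p$ for $i\in J$ and $r_i\le\delta_p$ for $i\notin J$.
\item[(B2)] For a fixed symmetric variable $\zeta$ with variance $\sigma^2\in(0,\infty)$, we have $\tau_{X_{1j}}\le\tau_\zeta$ for all $j$. In this case put $\tau=\tau_\zeta$ and $\tau_n=\tau(\epsilon_n)$.
\item[(B2$'$)] $\bX_1$ is Gaussian and $\max_j\sigma_{jj}\le\sigma^2$ for a fixed $\sigma>0$. In this case put $\tau_n=\sigma$.
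\end{description}

\begin{remark}
Condition (B2) restricts only the marginals, and the mean of $\bX_1$ is unknown. We call $\tau$ slowly varying if $\tau(a\epsilon)/\tau(\epsilon)\to1$ as $\epsilon\to0$, for every $a>0$. This holds when $|\zeta|$ is bounded, half-normal, exponential or log-normal. For a Student variable with $q>2$ degrees of freedom, $\tau(\epsilon)\asymp\epsilon^{-1/q}$.
\end{remark}

Fix a trimming fraction $0<\gamma\le1/6$, and let
$$L=\lceil\log p\rceil,\qquad m=\lfloor n/L\rfloor,\qquad g=\lfloor\gamma L\rfloor.$$
Split the first $mL$ observations into $L$ blocks of size $m$. Let $\hat\bS_a$ be the sample covariance matrix of block $a$, with divisor $m-1$. For a set $S$ of blocks, an unbiased estimate of $r_i$ is
$$U_i(S)=\frac1{p|S|(|S|-1)}\sum_{a,b\in S,\ a\ne b}(\hat\bS_a\hat\bS_b)_{ii}.$$
Our statistic is the trimmed version
\begin{equation}\label{est}
\hat r_i=\Big[\min_{|A|\le g}\ \max_{|A'|\le g}\ U_i\big(\{1,\cdots,L\}\setminus(A\cup A')\big)\Big]_+ .
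\end{equation}
There are at most $e^{2h(\gamma)L}=O(p)$ pairs $(A,A')$. Hence all the $\hat r_i$ can be computed in $O\{(n+L^2)p^2\}$ operations.

The first result needs only finite variances.

\begin{theorem}\label{rate}
Let $p\ge3$ and $n\ge2L$. There is a constant $C_\gamma$, depending only on $\gamma$, such that for every distribution with finite variances, with probability at least $1-p^{-2}$,
$$|\sqrt{\hat r_i}-\sqrt{r_i}|\le C_\gamma\,\tau_{X_{1i}}(\epsilon_n)\,\bar r^{1/4}\sqrt{\epsilon_n}\qquad\mbox{for all }i.$$
\end{theorem}

The next result gives the leading constant.

\begin{theorem}\label{sharp}
Assume (B2) with a slowly varying $\tau$, or (B2$'$). For every $\eta>0$ there is $\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$ is fixed and $I$ is a nonrandom, nonempty set of indices, then with probability tending to one,
$$|\sqrt{\hat r_i}-\sqrt{r_i}|\le\frac{\tau_n}{\sqrt{np}}\Big\{\sqrt{2\|\bS\|\log|I|}+\eta\sqrt{\|\bS\|_F\log p}\Big\}+2\sqrt{\epsilon_nr_i}\qquad\mbox{for all }i\in I.$$
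The convergence is uniform over $I$ and over the distributions allowed. The last term is needed only under (B2$'$).
\end{theorem}

\subsection{The exact boundary for identification of pivotal variables}

Define
$$v_p=\frac{s\kappa c_p+(p-s)\delta_p}{p},\qquad \ell_n=\sqrt{2\log p}+\sqrt{2\log s},\qquad
\Lambda_n=\frac{\sqrt n\,(\sqrt{c_p}-\sqrt{\delta_p})}{\tau_n\,v_p^{1/4}\,\ell_n}.$$
Thus $\bar r\le v_p$ under (B1), and (\ref{boundary}) reads $\Lambda_n=1$. Let
$$\mathcal R_n=\inf_{\tilde J}\ \sup\ P(\tilde J\ne J).$$
The infimum is over all estimates. The supremum is over all distributions that satisfy (B1) together with (B2), or together with (B2$'$). Since $r_i$ includes the diagonal term $\sigma_{ii}^2/p$, the lower bounds need a condition that leaves room for it.
\begin{description}
\item[(B3)] $p\delta_p\ge2\sigma^4$ and $(\kappa-1)pc_p\ge\sigma^4$.
\end{description}

The following is our main result.

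\begin{theorem}\label{main}
(i) Assume (B2). There are constants $0<C_1<C_2$, depending only on $\kappa$ and $\theta$, such that
\begin{align*}
\mathcal R_n\to0&\quad\mbox{if }\liminf\Lambda_n>C_2,\\
\mathcal R_n\to1&\quad\mbox{if }\limsup\Lambda_n<C_1\mbox{ and (B3) holds}.
\end{align*}
(ii) Assume (B2) with a slowly varying $\tau$, or (B2$'$). Then
\begin{align*}
\mathcal R_n\to0&\quad\mbox{if }\liminf\Lambda_n>1,\\
\mathcal R_n\to1&\quad\mbox{if }\limsup\Lambda_n<1,\mbox{ (B3) holds and }pv_p\to\infty.
\end{align*}
The upper bounds are attained by thresholding the $\hat r_i$, with $\gamma=1/6$ in (i) and a sufficiently small fixed $\gamma$ in (ii). Under (B2), the lower bounds hold even if every marginal is known to have exactly the law of $\zeta$.
\end{theorem}

\begin{remark}
The condition $pv_p\to\infty$ says that the diagonal of $\bS$ is negligible in the largest admissible value of $\|\bS\|_F^2$. The threshold in (ii) uses $c_p$, $\delta_p$, $s$ and the margin by which $\Lambda_n$ exceeds one. If $|J|$ is known instead, one can select the $|J|$ largest $\hat r_i$.
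\end{remark}

\subsection{Adaptive estimate of the number of pivotal variables}

When $c_p$, $\delta_p$, $s$ and $\tau$ are unknown, we use the ridge ratio idea of Xia, Xu and Zhu (2015) and ZZZ, with a ridge proportional to the largest statistic. Let $\hat r_{(1)}\ge\cdots\ge\hat r_{(p)}$ be the ordered values and let $\alpha>0$. With $0/0=1$, put
\begin{equation}\label{ridge}
R_i=\frac{\hat r_{(i+1)}+\alpha\hat r_{(1)}}{\hat r_{(i)}+\alpha\hat r_{(1)}},\qquad
\hat s=\arg\min_{1\le i<p}R_i,\qquad \hat J=\{i:\hat r_i\ge\hat r_{(\hat s)}\}.
\end{equation}

\begin{theorem}\label{adapt}
Let $p\ge3$ and $n\ge2L$, and assume (B1) and (B2). If
$$\alpha\le\frac1{120\kappa^2},\qquad\delta_p\le\alpha c_p,\qquad C_\gamma^2\tau_n^2\epsilon_n\sqrt{\bar r}\le\alpha c_p,$$
then $P(\hat s=|J|,\ \hat J=J)\ge1-p^{-2}$.
\end{theorem}

The last condition holds when $\Lambda_n\ge C_\gamma/\sqrt\alpha$. So if $\delta_p/c_p$ is below a small constant, the rule attains the optimal order and needs only an upper bound on $\kappa$.

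\section{Application to sparse factor model}

In model (\ref{factor}), let $K$ be fixed and let $\mathbf b_i^T$ be the $i$th row of $\bB$. Put $J=\{i:\mathbf b_i\ne0\}$, $s=|J|<p$ and $b_{\min}=\min_{i\in J}\|\mathbf b_i\|$. Let $\lambda_1$ and $\lambda_K$ be the largest and smallest eigenvalues of $\bB^T\bB$, and let $d_u$ be the largest Euclidean norm of a row of $\bS_u$.

\begin{theorem}\label{fac}
(i) Assume (B2), $d_u=O(1)$, $\lambda_K\asymp s$, and $\|\mathbf b_i\|\asymp1$ uniformly on $J$. If
$$s/(1+\sqrt p\,\tau_n^2\epsilon_n)\to\infty,$$
then the rule (\ref{ridge}), with any sufficiently small fixed $\alpha$, satisfies $P(\hat J=J)\to1$.

(ii) Assume (B2) with a slowly varying $\tau$, or (B2$'$). Suppose that $\lambda_1/\lambda_K\to1$, $\|\bS_u\|_F=o(\lambda_1)$ and $d_u=o(b_{\min}\sqrt{\lambda_1})$. If $\liminf\sqrt n\,b_{\min}/(\tau_n\ell_n)>1$ and $\gamma$ is fixed and small enough, then the $s$ largest $\hat r_i$ have index set $J$ with probability tending to one.
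\end{theorem}

For Gaussian data, the level $\sigma\ell_n/\sqrt n$ in (ii) is the sequence model boundary that one would meet by regressing each variable on an observed factor.

On the event $\hat J=J$, any second-stage covariance estimate coincides with its version computed from the true $J$. Thus every rate in probability that holds for known $J$ carries over to the two-stage procedure.

\section{A comparison with PVD}

\subsection{A brief review of PVD}

Let $q_n=\{(\log p)^5/n\}^{1/2}$. ZZZ plug the full sample covariance matrix into $r_i$ and apply a ridge ratio with a deterministic ridge. Up to a renaming of constants, they assume (B1) with $q_n=O(c_p^2)$ and $\delta_p=o(q_n)$. They also assume that $\log p=o(n^{1/5})$, that $p$ exceeds a power of $n$, and that for constants $T_0>0$ and $T_1>1$,
\begin{equation}\label{subg}
\max_jE\exp(X_{1j}^2/T_0^2)\le T_1.
\end{equation}

\subsection{A comparison between PVD and the exact boundary}

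Theorem~\ref{main}(ii) applies to the class (\ref{subg}), with $\tau_n^2=T_0^2\log(1/\epsilon_n)$. To see this, note that Markov's and Jensen's inequalities give (B2) with
$$Q_\zeta(u)=T_0\{\sqrt{\log(T_1/u)}+\sqrt{\log T_1}\}.$$
For the lower bound, take the symmetric $\zeta$ with
$$P(|\zeta|>t)=a(1+t^2/T_0^2)^{-2}e^{-t^2/T_0^2},\qquad a=\min(1,T_1-1),$$
and use its variance in (B3). It has $E\exp(\zeta^2/T_0^2)=1+a\le T_1$. Both choices give $\tau^2(\epsilon)\sim T_0^2\log(1/\epsilon)$.

Take $s=p-1$ and $\delta_p=o(c_p)$, as in ZZZ, and assume (B3). Then $pv_p\to\infty$, and the critical value of $c_p$ is $64\kappa\tau_n^4\epsilon_n^2$, up to a factor $1+o(1)$ in case (ii) and a bounded factor in case (i). These assumptions are compatible with $c_p$ at the critical level when, for example, $p\ge n^2$. The table lists the main cases.

\begin{center}
\begin{tabular}{lll}\hline
Class & Order required by ZZZ & Critical value of $c_p$\\ \hline
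Gaussian, $\sigma_{jj}\le\sigma^2$ & $\{(\log p)^5/n\}^{1/4}$ & $64\kappa\sigma^4\epsilon_n^2$\\
$|X_{1j}-EX_{1j}|\le T$ & $\{(\log p)^5/n\}^{1/4}$ & $64\kappa T^4\epsilon_n^2$\\
Marginals as in (\ref{subg}) & $\{(\log p)^5/n\}^{1/4}$ & $64\kappa T_0^4\epsilon_n^2\log^2(1/\epsilon_n)$\\
Student marginals, $q>2$ & not covered & order $\epsilon_n^{2-4/q}$\\ \hline
\end{tabular}
\end{center}

In particular, the factor $\log^2(1/\epsilon_n)$ in the third row is an unavoidable cost of arbitrary dependence.

Theorem~\ref{adapt} covers every case of Theorem~3 of ZZZ, without knowledge of $\kappa$. Take $\alpha=q_n^{1/2}\to0$. Their conditions give $\delta_p=o(\alpha c_p)$. They also give $\tau_n^2\epsilon_n=o(\epsilon_n^{1/2})=o(q_n)$, so that $\tau_n^2\epsilon_n\sqrt{\bar r}/c_p=o(q_n^{3/4})=o(\alpha)$.

In the factor model of Theorem~\ref{fac}(i), $c_p\asymp s/p$. The conditions of ZZZ therefore force $s$ to be at least of order $p\{(\log p)^5/n\}^{1/4}$. Under (\ref{subg}), we need only $s\gg1+\sqrt p\,\epsilon_n\log(1/\epsilon_n)$.

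The results have some limits. We do not determine the exact constant for polynomial tails or for bounded $pv_p$. The boundary is minimax over (B1), and smaller classes of matrices may allow weaker signals. Our bound on $C_\gamma$ is very large, and we make no claim about numerical performance at moderate sample sizes.

\section{Appendix}

We first prove two lemmas and then Theorems 1--5. The statistic (\ref{est}) is invariant under shifts, so we take $E\bX_k=0$. We may assume $V:=\|\bS\|_F>0$.

The first lemma bounds a Gram matrix with deleted diagonal, using second moments only.

\begin{lemma}\label{gram}
Let $W_1,\cdots,W_L$ be random vectors, where $W_a$ is a function of the $a$th block. Suppose that $EW_aW_a^T\preceq\Gamma$, $\|\Gamma\|_F\le1$ and $\|\Gamma\|\le\beta$. For each $D\ge1$ there is a random set $\cG\subset\{1,\cdots,L\}$ with the following properties.

(a) The event $a\notin\cG$ is determined by the first $a$ blocks. Its probability given the first $a-1$ blocks is at most $6/D$.

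(b) The matrix $H=(W_a^TW_b1_{a\ne b})_{a,b\in\cG}$ satisfies $\|H\|\le3DL(L^{-1}+\beta^2)^{1/4}$.
\end{lemma}

\begin{proof}
We build $\cG$ recursively. Write $\cG_a=\cG\cap\{1,\cdots,a-1\}$ and
$$A_a=\sum_{b\in\cG_a}W_bW_b^T,\qquad F_a=\sum_{b\in\cG_a}A_bW_bW_b^TA_b.$$
Put $a$ in $\cG$ if $W_a^TMW_a\le D\,\tr(M\Gamma)$ for each of the six matrices
$$M=\Gamma,\quad\Gamma^3,\quad A_a,\quad\Gamma A_a\Gamma,\quad A_a\Gamma A_a,\quad F_a.$$
These are positive semidefinite and depend only on earlier blocks. Markov's inequality gives (a).

We have $\tr\,\Gamma^2\le1$ and $\tr\,\Gamma^4\le\beta^2$. For all $a\in\cG$, the six inequalities give in turn
\begin{align*}
W_a^T\Gamma W_a&\le D,\\
W_a^T\Gamma^3W_a&\le D\beta^2,\\
W_a^TA_aW_a&\le D\sum_{b\in\cG_a}W_b^T\Gamma W_b\le D^2L,\\
\sum_{b\in\cG_a}(W_a^T\Gamma W_b)^2&\le D\sum_{b\in\cG_a}W_b^T\Gamma^3W_b\le D^2L\beta^2,\\
W_a^TA_a\Gamma A_aW_a&\le D\sum_{b,b'\in\cG_a}(W_b^T\Gamma W_{b'})^2\le D^3(L+2L^2\beta^2),\\
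\sum_{b\in\cG_a}(W_a^TA_bW_b)^2&\le D\sum_{b\in\cG_a}W_b^TA_b\Gamma A_bW_b\le D^4(L^2+2L^3\beta^2).
\end{align*}
Let $H_0$ be the strictly lower triangular part of $H$. For $b\le a$ in $\cG$, the $(a,b)$ entry of $H_0H_0^T$ is $W_a^TA_bW_b$. By the third and sixth bounds,
$$\|H_0\|^4\le\|H_0H_0^T\|_F^2\le D^4(3L^3+4L^4\beta^2).$$
Since $\|H\|\le2\|H_0\|$, (b) follows.
\end{proof}

From now on let $D=10e^{4/\gamma}$. Let $\cS$ be the family of sets of blocks that omit at most $2g$ blocks. Then $|\cS|\le e^{h(2\gamma)L}$. Each $S\in\cS$ has $|S|\ge(1-2\gamma)L$ and, for $L\ge2$, $|S|-1\ge L/3$.

For $0<\beta\le1$, let $\Pi$ project on the eigenvectors of $\bS$ with eigenvalues larger than $\beta V$. The squared eigenvalues sum to $V^2$, so
\begin{equation}\label{proj}
\mathrm{rank}(\Pi)\le\beta^{-2},\qquad\tr(\Pi\bS)\le V/\beta,\qquad\|(I_p-\Pi)\bS\|\le\beta V.
\end{equation}
For a given row $i$, we use one of two choices.
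\begin{description}
\item[(T)] $t>0$, $t\ge\tau_{X_{1i}}(1/(mD))$ and $x_k=X_{ki}1(|X_{ki}|\le t)$.
\item[(G)] Under (B2$'$), $t=\sqrt2\sigma$ and $x_k=X_{ki}$.
\end{description}
Let $\xi_a$ be the average of $x_k\bX_k-E(x_k\bX_k)$ over block $a$. Let $\bar\xi_{i,S}$ be the average of $\xi_a$ over $a\in S$. The second lemma reduces the error to the range of $\Pi$.

\begin{lemma}\label{red}
Let $p\ge3$ and $m\ge2$. Under (T) or (G), with probability at least $1-p^{-3}$,
$$\sqrt p\,|\sqrt{\hat r_i}-\sqrt{r_i}|\le\max_{S\in\cS}\|\Pi\bar\xi_{i,S}\|+\rho\,t\sqrt{V/m},$$
where $\rho=D^{-1/2}+13\sqrt D\,\{\beta^{1/4}+L^{-1/8}+(\beta L)^{-1/2}+(\beta m)^{-1/2}\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: moments.} Put $\Delta=t\sqrt{V/m}$. Let $\mu$ be the $i$th column of $\bS$, so that $\|\mu\|^2=pr_i$, and let $\nu=E(x_k\bX_k)/\Delta$. Under (T), the Cauchy--Schwarz inequality and (\ref{tau}) give
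\begin{equation}\label{bias}
\|\mu-\Delta\nu\|\le\{\|\bS\|\,E(X_{ki}-x_k)^2\}^{1/2}\le\Delta D^{-1/2}.
\end{equation}
Under (G) the left side is zero.

In both cases $\sigma_{ii}\le t^2$ and $E\xi_a\xi_a^T\preceq t^2\bS/m$. Under (T), the latter holds because $|x_k|\le t$. Under (G), it holds because $\cov(x_k\bX_k)=\sigma_{ii}\bS+\mu\mu^T$ and $\mu\mu^T\preceq\sigma_{ii}\bS$.

With $k$ and $l$ ranging over block $a$, the $i$th column of $\hat\bS_a$ is
$$\frac1m\sum_kX_{ki}\bX_k-Y_a,\qquad Y_a=\frac1{m(m-1)}\sum_{k\ne l}X_{ki}\bX_l.$$
By independence and centring,
$$EY_aY_a^T=\frac{\sigma_{ii}\bS+\mu\mu^T}{m(m-1)}\preceq\frac{4t^2}{m^2}\bS.$$
Let $Z_a=(\xi_a-Y_a)/\Delta$. Minkowski's inequality gives
$$EZ_aZ_a^T\preceq(1+2m^{-1/2})^2\bS/V\preceq6\bS/V.$$
If $x_k=X_{ki}$ throughout block $a$, then the $i$th column of $\hat\bS_a$ equals $\Delta(\nu+Z_a)$.

\emph{Step 2: good blocks.} Write $\nu_1=\Pi\nu$ and $\nu_2=\nu-\nu_1$. Apply Lemma~\ref{gram} with $W_a=(I_p-\Pi)Z_a/\sqrt6$ and $\Gamma=(I_p-\Pi)\bS/V$. Call block $a$ good if $a\in\cG$, if $x_k=X_{ki}$ throughout the block, and if
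$$\|\Pi Z_a\|^2\le\frac{6D}\beta,\qquad(\nu_2^TZ_a)^2\le6D\beta\|\nu_2\|^2,\qquad\|\Pi Y_a\|^2\le\frac{4D\Delta^2}{\beta m}.$$
By (\ref{tau}), (\ref{proj}) and Markov's inequality, a block is bad with probability at most $10/D$ given the earlier blocks. Since $g+1>\gamma L$, the set $A^*$ of bad blocks satisfies
$$P(|A^*|>g)\le2^L(10/D)^{g+1}\le2^Le^{-4L}\le p^{-3}.$$
Suppose that $|A^*|\le g$. Taking $A=A^*$ in (\ref{est}) bounds $\hat r_i$ from above, and taking $A'=A^*$ bounds it from below. Thus $\hat r_i$ lies between two values $U_i(S)_+$ in which $S\in\cS$ contains only good blocks. It suffices to bound the error for every such $S$.

\emph{Step 3: expansion.} Let $\bar Z$ be the average of $Z_a$ over $S$. Let $z=\nu_2^T\bar Z/\|\nu_2\|$, with $z=0$ if $\nu_2=0$. Then $z^2\le6D\beta$. Splitting each inner product along $\Pi$ and $I_p-\Pi$ gives
$$pU_i(S)/\Delta^2=\|\nu_1+\Pi\bar Z\|^2+(\|\nu_2\|+z)^2+e_S,$$
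where
$$e_S=-\frac{\sum_{a\in S}\|\Pi(Z_a-\bar Z)\|^2}{|S|(|S|-1)}-z^2+\frac{6\sum_{a,b\in S}H_{ab}}{|S|(|S|-1)}.$$
The first numerator is at most $\sum_{a\in S}\|\Pi Z_a\|^2$, and $|\sum_{a,b\in S}H_{ab}|\le|S|\,\|H\|$. Hence
$$|e_S|\le D\{18/(\beta L)+6\beta+54(L^{-1}+\beta^2)^{1/4}\}.$$
For $y\ge0$ we have $|\sqrt{(y+e_S)_+}-\sqrt y|\le\sqrt{|e_S|}$. Together with the triangle inequality, this yields
$$\Big|\sqrt{pU_i(S)_+}/\Delta-\|\nu\|\Big|\le\|\Pi\bar Z\|+|z|+\sqrt{|e_S|}.$$
Finally, $\|\Pi\bar Z\|\le\|\Pi\bar\xi_{i,S}\|/\Delta+2\sqrt{D/(\beta m)}$. Add (\ref{bias}) and use $2\sqrt6+\sqrt{54}<13$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
If $\sigma_{ii}=0$, then $\hat r_i=r_i=0$. Otherwise use (T) with $t=\tau_{X_{1i}}(1/(mD))$ and $\beta=1$. Then $\Pi=0$ and $\rho\le53\sqrt D$. We have $\epsilon_n\le1/m\le4\epsilon_n$. The monotonicity of $\epsilon\tau_{X_{1i}}^2(\epsilon)$ and of $\tau_{X_{1i}}$ gives
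$$t^2\le D\tau_{X_{1i}}^2(1/m)\le D\tau^2_{X_{1i}}(\epsilon_n).$$
Since $V/p=\sqrt{\bar r}$, Lemma~\ref{red} and a union bound prove the result with $C_\gamma=106D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Fix $\gamma$ and take $\beta=(13D)^{-4}$. Since $L,m\to\infty$, eventually $\rho\le3D^{-1/2}$. Put $N=mL\sim n$ and
$$u=\log|I|+\{h(2\gamma)+\gamma\}L.$$
Then $u\le2L$ and $|I|\,|\cS|\,e^{-u}\le e^{-\gamma L}\to0$.

We bound the first term in Lemma~\ref{red}, which vanishes if $\Pi=0$. Otherwise take a $\gamma$-net of the unit sphere in the range of $\Pi$, with at most $(3/\gamma)^{1/\beta^2}$ points. For every vector $y$, the maximum of $w^Ty$ over $w$ in the net is at least $(1-\gamma)\|\Pi y\|$. The net has bounded size, so it suffices to treat one point $w$. Below, $\sum_S$ denotes a sum over the observations in the blocks of $S$.

\emph{Case (B2).} Use (T) with $t=\tau(1/(mD))$ for all rows. Slow variation gives $t/\tau_n\to1$. Let $z_k=w^T\bX_k/\|\bS\|^{1/2}$, so that $Ez_k^2\le1$. Put
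$$z_k'=z_k1(|z_k|\le N^{1/2}L^{-1/4}),\qquad z''_k=z_k-z'_k.$$
Then $\var\{\sum_{k\le N}(z_k')^2\}\le N^2L^{-1/2}$ and $E\sum_{k\le N}|z''_k|\le N^{1/2}L^{1/4}$. Hence the event
$$\mathcal E=\Big\{\sum_{k\le N}(z_k')^2\le(1+\gamma)N,\quad\sum_{k\le N}|z_k''|\le\gamma\sqrt{NL}\Big\}$$
has probability at least $1-\gamma^{-2}L^{-1/2}-\gamma^{-1}L^{-1/4}$. This event does not depend on $i$ or $S$.

We use the inequality $e^{y-y^2/6}\le1+y+y^2/3$, valid for all real $y$ (Delyon, 2009). It holds because $\log(1+y+y^2/3)-y+y^2/6$ vanishes at zero and has derivative $y^3/(9+9y+3y^2)$. Let $y_k=x_kz'_k/t$, so that $|y_k|\le|z_k'|$. For $\lambda>0$,
$$E\exp(\lambda y_k-\lambda^2y_k^2/6)\le\exp(\lambda Ey_k+\lambda^2/3).$$
On $\mathcal E$ we have $\sum_Sy_k^2\le(1+\gamma)N$. Markov's inequality therefore gives
$$P\Big\{\mathcal E,\ \sum\nolimits_S(y_k-Ey_k)\ge x\Big\}\le\exp\{-\lambda x+\lambda^2(1+\gamma)N/2\}.$$
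For $x=\sqrt{2(1+\gamma)Nu}$ and the best $\lambda$, the right side is $e^{-u}$. On $\mathcal E$, the centred sum of the terms $x_kz''_k/t$ is at most $\gamma\sqrt{NL}+N^{1/2}L^{1/4}$, which is eventually at most $2\gamma\sqrt{NL}$. So with probability tending to one, for all $i\in I$ and $S\in\cS$,
\begin{equation}\label{lin}
m|S|\,w^T\bar\xi_{i,S}\le\psi_i\big\{\sqrt{2(1+\gamma)Nu}+2\gamma\sqrt{NL}\big\},
\end{equation}
where $\psi_i=t\|\bS\|^{1/2}$.

\emph{Case (B2$'$).} Use (G) and put $\psi_i=\sigma\|\bS\|^{1/2}+\sqrt{pr_i}$. The variable $y_k=X_{ki}w^T\bX_k$ is distributed as $\alpha_1G_1^2+\alpha_2G_2^2$, with independent standard normal $G_1,G_2$. Here $2(\alpha_1^2+\alpha_2^2)=\var(y_k)\le\psi_i^2$. It follows that
$$\log Ee^{\lambda(y_k-Ey_k)}\le\frac{\lambda^2\psi_i^2}{2(1-\sqrt2\lambda\psi_i)},\qquad0<\lambda<1/(\sqrt2\psi_i).$$
Thus $\sum_S(y_k-Ey_k)\le\psi_i(\sqrt{2Nu}+\sqrt2u)$ with probability at least $1-e^{-u}$ (Boucheron, Lugosi and Massart, 2013, Section 2.4). Since $u=o(\sqrt{NL})$, (\ref{lin}) holds in this case too.

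In both cases, (\ref{lin}), the net bound, $m|S|\ge(1-2\gamma)N$ and $\log|I|\le L$ give
$$\|\Pi\bar\xi_{i,S}\|\le\frac{\psi_i}{\sqrt N}\,\frac{\sqrt{2(1+\gamma)u}+2\gamma\sqrt L}{(1-\gamma)(1-2\gamma)}
\le\frac{\psi_i}{\sqrt N}\big\{\sqrt{2\log|I|}+\eta_\gamma\sqrt L\big\}.$$
Here $\eta_\gamma$ depends only on $\gamma$, and $\eta_\gamma\to0$ as $\gamma\to0$. The second term in Lemma~\ref{red} is at most $3D^{-1/2}t\sqrt{VL/N}$. Choose $\gamma_0$ so that $\eta_\gamma+5D^{-1/2}<\min(\eta,1/2)$ for all $\gamma\le\gamma_0$. The theorem follows from Lemma~\ref{red} and a union bound over $i$. The factors $1+o(1)$ are absorbed because $\|\bS\|\log|I|\le V\log p$. Under (B2$'$), the part $\sqrt{pr_i}$ of $\psi_i$ produces the term $2\sqrt{\epsilon_nr_i}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, upper bounds]
Put $d=\sqrt{c_p}-\sqrt{\delta_p}\ge(1-\sqrt\theta)\sqrt{c_p}$. For (i), Theorem~\ref{rate} bounds every $|\sqrt{\hat r_i}-\sqrt{r_i}|$ by $C_{1/6}\,d/\Lambda_n$. If $\Lambda_n>2C_{1/6}$, thresholding $\sqrt{\hat r_i}$ at $\sqrt{\delta_p}+d/2$ recovers $J$.

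For (ii), suppose that $\Lambda_n\ge1+2\varepsilon$ with $\varepsilon>0$ fixed. Put $\pi_n=\sqrt{2\log p}/\ell_n\in[1/2,1]$. Apply Theorem~\ref{sharp} to $I=J^c$ and to $I=J$. We have $\|\bS\|\le\|\bS\|_F\le p\sqrt{v_p}$ and $\max_i\sqrt{\epsilon_nr_i}=o(d)$. So with probability tending to one, uniformly over the class,
\begin{align*}
\max_{i\notin J}\sqrt{\hat r_i}&\le\sqrt{\delta_p}+d\,\frac{\pi_n+\eta}{1+2\varepsilon}+o(d),\\
\min_{i\in J}\sqrt{\hat r_i}&\ge\sqrt{c_p}-d(1-\pi_n+\eta)-o(d)=\sqrt{\delta_p}+d(\pi_n-\eta)-o(d).
\end{align*}
For small $\eta$, the threshold $\sqrt{\delta_p}+d\pi_n/(1+\varepsilon)$ lies strictly between these bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, lower bounds]
Rescaling the data does not change $\Lambda_n$, so let $\sigma=1$.

\emph{Step 1: the covariance matrices.} Put
$$s'=\min(s,\ p-\lceil p/\log p\rceil),\qquad N_0=p-s',\qquad N_1=\lceil s'/\log p\rceil.$$
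For large $p$ we have $s'\ge s/2$ and $s-s'+N_1\le1+3s/\log p$. Also,
\begin{equation}\label{counts}
\log N_0=\log p+O(\log\log p),\qquad\log N_1=\log s+O(\log\log p).
\end{equation}
Fix $s'-N_1$ \emph{strong} indices. Among the others, draw $N_1$ \emph{weak} indices uniformly at random, and call the remaining $N_0$ indices \emph{null}. Let $r_j^0$ equal $\kappa c_p-1/p$, $c_p$ and $\delta_p-1/p$ on these three groups. Define
$$v_0=p^{-1}\sum_jr_j^0,\qquad b_j=(r_j^0)^{1/2}v_0^{-1/4}.$$
Suppose that $\sigma_{ij}=b_ib_j$ for $i\ne j$ and $b_i^2\le\sigma_{ii}\le1$. Since $\sum_jb_j^2=p\sqrt{v_0}$,
$$r_i=r_i^0+(\sigma_{ii}^2-b_i^4)/p\in[r_i^0,\ r_i^0+1/p].$$
By (B3), Condition (B1) then holds with $J$ equal to the union of the strong and weak indices. Hence $\mathcal R_n$ is at least the Bayes error for finding the weak set.

Let $b_{(1)}$ and $b_{(0)}$ be the weak and null values of $b_j$. Then
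\begin{equation}\label{gap}
b_{(1)}-b_{(0)}=\chi_n\Lambda_n\frac{\tau_n\ell_n}{\sqrt n},\qquad
\max_jb_j\le\frac{\sqrt\kappa}{1-\sqrt\theta}\,(b_{(1)}-b_{(0)}),
\end{equation}
where
$$\chi_n=\frac{\sqrt{c_p}-\sqrt{\delta_p-1/p}}{\sqrt{c_p}-\sqrt{\delta_p}}\Big(\frac{v_p}{v_0}\Big)^{1/4}.$$
By (B3) and $s'\ge s/2$, we have $v_0\ge v_p/(2\kappa)$. Thus $\chi_n\le\bar\chi:=(2\kappa)^{1/4}/(1-\sqrt\theta)$. Moreover,
\begin{equation}\label{chi}
\limsup\chi_n\le1\qquad\mbox{if }\Lambda_n\le1\mbox{ and }pv_p\to\infty.
\end{equation}
To see this, note that $v_p\le\kappa c_p$ gives $pc_p\to\infty$. So the first factor of $\chi_n$ tends to one. Next, $\Lambda_n\le1$ and $\epsilon_n\tau_n^2\le1$ give $(1-\sqrt\theta)^2c_p\le8\sqrt{\kappa c_p}$, so $c_p=O(1)$. Therefore
$$p(v_p-v_0)\le1+\kappa c_p(s-s'+N_1)\le1+\kappa c_p+3pv_p/\log p=o(pv_p),$$
which proves (\ref{chi}).

\emph{Step 2: Gaussian data.} Let $\limsup\Lambda_n<1$. By (\ref{gap}), $b_*=\max_jb_j\to0$. Set
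$$X_{kj}=b_jf_k+(1-b_*^2)^{1/2}u_{kj},$$
with all $f_k$ and $u_{kj}$ independent standard normal. This satisfies (B2$'$) and the requirements of Step~1.

Reveal the $f_k$; this can only lower the Bayes error. Given the $f_k$ and the weak set, the statistics $T_j=\sum_kf_kX_{kj}/\sum_kf_k^2$ are independent normal variables with means $b_j$. Their common variance is $(1-b_*^2)/\sum_kf_k^2=\{1+o_p(1)\}/n$. The posterior probability of a candidate weak set is strictly increasing in the sum of its $T_j$. So the Bayes rule errs whenever
\begin{equation}\label{err}
\max_{j\ {\rm null}}T_j-\min_{j\ {\rm weak}}T_j>0.
\end{equation}
The maximum of $k$ independent standard normal variables is $\sqrt{2\log k}+O_p(1)$, uniformly in $k\ge1$. By (\ref{counts}) and (\ref{gap}), the left side of (\ref{err}) equals $n^{-1/2}\ell_n\{1-\chi_n\Lambda_n+o_p(1)\}$. By (\ref{chi}), it is positive with probability tending to one.

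\emph{Step 3: prescribed marginals.} We claim that for each $0<\eta<1$ there is $M=M(\eta,\kappa,\theta)\ge1$ such that
\begin{equation}\label{claim}
\mathcal R_n\to1\qquad\mbox{if}\qquad\chi_n\Lambda_n\frac{\tau(\epsilon_n)}{\tau(M\epsilon_n)}\le1-\eta\ \mbox{ for all large }n.
\end{equation}
The claim finishes the proof. Since $\tau(\epsilon_n)\le\sqrt M\tau(M\epsilon_n)$, part (i) follows with $\eta=1/2$ and $C_1=1/(2\bar\chi\sqrt M)$. Part (ii) follows from slow variation and (\ref{chi}).

To prove the claim, put $C_0=\sqrt{8\kappa}/(1-\sqrt\theta)$ and $\bar a=(C_0+2)/\sqrt M$. Choose $M$ so large that
\begin{equation}\label{M}
1-\bar a^2>(1-\eta/2)^2.
\end{equation}
Let $\epsilon=M\epsilon_n$, which is less than one for large $n$. Let $\omega=\epsilon\tau^2(\epsilon)\in(0,1]$ and $a_j=b_j/\sqrt\omega$. Write $a_{(1)}$ and $a_{(0)}$ for the weak and null values. By (\ref{gap}) and the hypothesis in (\ref{claim}),
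\begin{equation}\label{agap}
a_{(1)}-a_{(0)}\le\frac{(1-\eta)\ell_n}{\sqrt{M\log p}},\qquad\max_ja_j\le\frac{C_0}{\sqrt M}<1.
\end{equation}
Let $U_k$ be uniform on $(0,1)$ and $f_k$ uniform on $\{-1,1\}$, all independent. Given these, let $e_{kj}\in\{-1,1\}$ be independent with means $a_jf_k1(U_k\le\epsilon)$. Set
$$X_{kj}=Q_\zeta(U_k)\,e_{kj}.$$
Given $U_k$ alone, $e_{kj}$ is symmetric, so $X_{kj}$ has exactly the law of $\zeta$. For $i\ne j$,
$$\sigma_{ij}=a_ia_j\int_0^\epsilon Q_\zeta^2(u)\,du=b_ib_j,$$
and $b_i^2\le1=\sigma_{ii}$. Thus (B2) and the requirements of Step~1 hold.

Reveal all $U_k$, $f_k$ and $e_{kj}$. Let $n'$ be the number of $k$ with $U_k\le\epsilon$. Outside an event of vanishing probability, $n'=\{1+o(1)\}M\log p$. Condition on such values of the $(U_k,f_k)$, and put
$$T_j=\frac1{n'}\sum_{k:\,U_k\le\epsilon}f_ke_{kj}.$$
Given the weak set, the $T_j$ are independent, and $T_j$ is an average of $n'$ independent signs with mean $a_j$. The log likelihood ratio of weak against null for column $j$ is an increasing affine function of $T_j$. So the Bayes rule again errs on the event (\ref{err}).

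Let $T$ be an average of $n'$ independent signs with mean $a$, where $|a|\le C_0/\sqrt M$. For each possible value $y$ of $T$,
$$P(T=y)\ge(n'+1)^{-2}\exp\{-n'\,\mathrm{kl}(y,a)\},$$
where $\mathrm{kl}(y,a)$ is the Kullback--Leibler divergence between signs with means $y$ and $a$ (Cover and Thomas, 2006, Theorem 11.1.4). Its second derivative in $y$ is $1/(1-y^2)$. Hence $\mathrm{kl}(y,a)\le(y-a)^2/\{2(1-\bar a^2)\}$ for $|y|\le\bar a$. For $0\le x\le\sqrt2$, take the smallest possible value $y\ge a+x/\sqrt M$. It exceeds $a+x/\sqrt M$ by at most $2/n'$, so $|y|\le\bar a$ for large $n$. We obtain
\begin{equation}\label{md}
P(T\ge a+x/\sqrt M)\ge p^{-x^2/\{2(1-\bar a^2)\}-o(1)}.
\end{equation}
Applying this to $-T$ gives the same bound for $P(T\le a-x/\sqrt M)$.

By passing to subsequences, assume that $(2\log s/\log p)^{1/2}\to x_1\in[0,\sqrt2]$. By (\ref{counts}), $N_0=p^{1+o(1)}$ and $N_1=p^{x_1^2/2+o(1)}$. By (\ref{M}), (\ref{md}) and independence, with probability tending to one,
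$$\max_{j\ {\rm null}}T_j\ge a_{(0)}+\frac{(1-\eta/2)\sqrt2}{\sqrt M},\qquad
\min_{j\ {\rm weak}}T_j\le a_{(1)}-\frac{(1-\eta/2)x_1}{\sqrt M}+o(1).$$
When $x_1=0$, the second bound follows instead from the law of large numbers for one weak index. By (\ref{agap}), the left side of (\ref{err}) is then at least $\eta(\sqrt2+x_1)/(2\sqrt M)-o(1)>0$. This proves (\ref{claim}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
On the event of Theorem~\ref{rate}, $|\sqrt{\hat r_i}-\sqrt{r_i}|\le\sqrt{\alpha c_p}$ for all $i$. Hence $c_p/2\le\hat r_i\le2\kappa c_p$ on $J$, and $\hat r_i\le4\alpha c_p<c_p/2$ off $J$. So the $|J|$ largest statistics have index set $J$, and the ridge $\alpha\hat r_{(1)}$ lies in $[\alpha c_p/2,\ 2\alpha\kappa c_p]$. It follows that
$$R_i\ge\frac1{4\kappa}\ \ (i<|J|),\qquad R_i\ge\frac19\ \ (i>|J|),\qquad R_{|J|}\le12\alpha\kappa\le\frac1{10\kappa}.$$
Thus $|J|$ is the unique minimizer of $R_i$.
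\end{proof}

\begin{proof}[Proof of Theorem \ref{fac}]
The $i$th column of $\bB\bB^T$ is $\bB\mathbf b_i$. Therefore
$$\big|\sqrt{pr_i}-\|\bB\mathbf b_i\|\big|\le d_u,\qquad\sqrt{\lambda_K}\|\mathbf b_i\|\le\|\bB\mathbf b_i\|\le\sqrt{\lambda_1}\|\mathbf b_i\|.$$

(i) Here $\lambda_1\le\sum_i\|\mathbf b_i\|^2=O(s)$ and $s\to\infty$. So (B1) holds with a fixed $\kappa$, $c_p\asymp s/p$ and $\delta_p\asymp1/p=o(c_p)$. Also $p\sqrt{\bar r}=O(s+\sqrt p)$. Since $\zeta$ has finite variance, $\tau_n^2\epsilon_n\to0$, and hence
$$\tau_n^2\epsilon_n\sqrt{\bar r}/c_p=O\{\tau_n^2\epsilon_n(1+\sqrt p/s)\}\to0.$$
Theorem~\ref{adapt} applies.

(ii) Here $\|\bS\|\le\{1+o(1)\}\lambda_1$ and $\|\bS\|_F\le\{\sqrt K+o(1)\}\lambda_1$. Apply Theorem~\ref{sharp} to $J$ and to $J^c$. With probability tending to one,
$$\sqrt{\frac p{\lambda_1}}\Big(\min_{i\in J}\sqrt{\hat r_i}-\max_{i\notin J}\sqrt{\hat r_i}\Big)\ge\{1-o(1)\}b_{\min}-\{1+2\eta K^{1/4}+o(1)\}\frac{\tau_n\ell_n}{\sqrt n}.$$
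The right side is eventually positive when $\eta$ is small.
\end{proof}

\section*{References}
\begin{description}
\item[] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statistica Sinica}, {\bf 6}, 311--329.

\item[] Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

\item[] Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

\item[] Brownlees, C. and Mesters, G. (2021). Detecting granular time series in large panels. {\it Journal of Econometrics}, {\bf 220}, 544--561.

\item[] Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. {\it Annals of Statistics}, {\bf 46}, 1837--1875.

\item[] Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Annals of Statistics}, {\bf 38}, 808--835.

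\item[] Cover, T. M. and Thomas, J. A. (2006). {\it Elements of Information Theory}, 2nd ed. Wiley.

\item[] Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. {\it Electronic Journal of Probability}, {\bf 14}, 752--779.

\item[] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. {\it Annals of Statistics}, {\bf 44}, 2695--2725.

\item[] Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. {\it Journal of the Royal Statistical Society, Series B}, {\bf 75}, 603--680.

\item[] Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. {\it Annals of Statistics}, {\bf 43}, 2706--2737.

\item[] Hero, A. and Rajaratnam, B. (2012). Hub discovery in partial correlation graphs. {\it IEEE Transactions on Information Theory}, {\bf 58}, 6064--6078.

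\item[] Joly, E. and Lugosi, G. (2016). Robust estimation of U-statistics. {\it Stochastic Processes and their Applications}, {\bf 126}, 3760--3773.

\item[] Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. {\it Annals of Statistics}, {\bf 49}, 393--410.

\item[] Luo, X. (2011). High dimensional low rank and sparse covariance matrix estimation via convex minimization. arXiv:1111.1133.

\item[] S\'anchez G\'omez, J. \'A., Mo, W., Zhao, J. and Liu, Y. (2025). Hub detection in Gaussian graphical models. arXiv:2505.23707.

\item[] Xia, Q., Xu, W. and Zhu, L. (2015). Consistently determining the number of factors in multivariate volatility modelling. {\it Statistica Sinica}, {\bf 25}, 1025--1044.

\item[] Zhao, J., Zhao, H. and Zhu, L. (2014). Estimation for ultra-high dimensional factor model: a pivotal variable detection-based approach. arXiv:1409.5732.
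\end{description}

\end{document}
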